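# From a Designed Starting Point, One Decomposition Cycle Matches Every Efficient Learner of Shallow Perceptrons on Binary Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— Decomposition methods train a single-hidden-layer network by updating one hidden unit at a time and fitting the output weights by least squares. We ask how much one cycle of such updates can add to an extreme learning machine. For binary inputs and labels, we prove that one cycle can match every polynomial-time learner that outputs a logistic single-hidden-layer network with polynomially bounded weights. Each unit takes one batch steepest descent step with an Armijo line search, and ridge regression follows. For every data distribution, the expected test error exceeds that of the given learner by at most an inverse polynomial. The starting point and the regularization parameters are designed, without access to the data. The width, the sample size, and the weights are polynomially bounded. In particular, one cycle learns parities. If the partial gradients are instead evaluated simultaneously, we prove that no data-independent starting point learns parities with subexponential sizes, weights, and stepsizes. With polynomial bounds, a constant number of gradient iterations also fails, unless $\oplus\mathrm L$ is contained in nonuniform $\mathrm{TC}^0$.**

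***Index Terms*— Block coordinate descent, decomposition techniques, extreme learning machine (ELM), multilayer perceptrons, parity learning, universality.**

## I. Introduction

SINGLE-hidden-layer feedforward networks (SLFNs) are the simplest multilayer perceptrons. Their parameters fall into two groups: the input weights $w$ of the hidden units and the output weights $\lambda$. For fixed $w$, the usual error function $E(\lambda,w)$ is a convex quadratic function of $\lambda$, so the difficulty of training lies in the choice of $w$.

The extreme learning machine (ELM) [12] draws $w$ without looking at the data and solves only the problem in $\lambda$. Grippo, Manno, and Sciandrone [11] proposed to alternate this solution with cycles in which the hidden units are updated one after the other. If the network outputs are stored, a cycle of gradient steps costs about as much as one evaluation of the full gradient. In their experiments, very few cycles often outperform a much wider ELM.

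The theory in [11] concerns the limit points of an infinite sequence of cycles, and it leaves two questions open. How much can be gained in the first cycle? Can updating the units in sequence achieve anything that a gradient step of the same cost cannot?

We answer both questions for binary data, when the starting point and the regularization parameters may be chosen freely but independently of the data.

1) One cycle, followed by the least-squares step, can match any polynomial-time learner that outputs a logistic SLFN with polynomially bounded weights. No assumption is made on the data distribution (Proposition 1).
2) One simultaneous gradient step cannot learn parities with subexponential resources, whatever the starting point (Proposition 4). Under a standard complexity assumption, neither can a constant number of gradient iterations with polynomial resources (Proposition 5).

The closest earlier work concerns the emulation of learning algorithms by gradient methods. Abbe and Sandon [2] showed that stochastic gradient descent can emulate every polynomial-time learner. Abbe *et al.* [1] extended this to minibatch and full-batch methods, by extracting individual examples from sufficiently accurate gradients. Related constructions appear in [10] and [14]. These works use specially built deep or recurrent architectures, in which a subnetwork carries out the emulated computation. In [7], online gradient descent simulates circuits with simple models, but the circuit is encoded in the examples.

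We take from [1] and [2] the plan of extracting examples and running a circuit on them. In our setting, however, the architecture is a fully connected logistic SLFN, which has no subnetwork to hold the circuit, and each weight is updated only once. The computation is therefore placed in the optimization method. The training residuals serve as memory, and successive unit updates serve as instructions. Since the result is an SLFN, we compete only with learners that output SLFNs.

One gradient step followed by a fit of the output weights is a standard model of feature learning [3], [8], [9]. Two devices from that literature are used here: paired units that make the initial output zero, and a weight decay that nearly cancels the initial weights. Our unconditional lower bound rests on the memory lower bound of Raz [13]. Memory arguments were already applied to descent methods in [2], including coordinate methods. Those results concern steps on fresh examples, whereas every step below uses the same training set.

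Our positive result describes what the training scheme is capable of. The polynomials involved have very large degree, and we make no claim about the random starting points used in practice.

Section II fixes the notation, and Section III states the algorithm and the main result. Section IV shows how a cycle executes a program. Section V constructs the starting point and proves the main result. Section VI contains the comparisons with ELM and gradient methods, and Section VII lists open problems. Two technical proofs are deferred to Appendixes A and B.

## II. Notation and Preliminary Background

Inputs are vectors $x=(x_0,\dots,x_n)^T$ in $\mathcal X=\{1\}\times\{0,1\}^n$, where $n\ge1$ and the constant component accounts for the thresholds. Thus $x^Tx'\ge 1$ for all $x,x'\in\mathcal X$. Labels belong to $\{0,1\}$. We write $e_0,\dots,e_n$ for the coordinate vectors and $\|\cdot\|$ for the Euclidean norm, and we set $\operatorname{sgn}0=0$.

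The activation function is $g(t)=1/(1+e^{-t})$. We also use $\psi(t)=4g(t)-2=2\tanh(t/2)$, which is 1-Lipschitz and satisfies

$$|\psi(t)|\le 2,\qquad |\psi(t)-t|\le |t|^3/12. \tag{1}$$

Given examples $(x^p,y^p)$, $p=1,\dots,P$, the network output and the error function of [11] are

$$\phi(x)=\sum_{j=1}^N\lambda_jg(w_j^Tx),\qquad E(\lambda,w)=\frac12\sum_{p=1}^P(\phi(x^p)-y^p)^2+\frac{\tau_\lambda}2\|\lambda\|^2+\frac{\tau_w}2\|w\|^2. \tag{2}$$

An input that occurs in the training set is called a *site*. For a site $x$, let $P_x$ be the number of its occurrences and $Y_x$ the sum of their labels. Its *residual* is $r(x)=Y_x/P_x-\phi(x)$. Up to an additive constant, the first term of $E$ equals $\frac12\sum_xP_xr(x)^2$, and

$$-\nabla_{w_j}E=\lambda_j\sum_xP_x\,r(x)\,g'(w_j^Tx)\,x-\tau_ww_j. \tag{3}$$

For a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, the *risk* of a function $f$ is $R(f)=\mathbb E(f(x)-y)^2$. Its empirical version on $m$ independent examples is $R_m(f)$.

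For $A\ge1$, let $\mathcal F_A$ be the set of functions $b_0+\sum_jb_jg(u_j^Tx)$ with $\sum_{j\ge0}|b_j|\le A$, with no restriction on the $u_j$ or on their number. Each logistic unit is an average of indicators of halfspaces. The Rademacher bounds for Vapnik–Chervonenkis classes and their convex hulls, together with the contraction inequality [4], therefore give

$$\mathbb E\sup_{f\in\mathcal F_A}|R_m(f)-R(f)|=O\Big(A^2\sqrt{(n+1)/m}\Big), \tag{4}$$

with an absolute constant.

## III. One-Cycle Decomposition Algorithm

We study the following method.

---

**Algorithm 1** One-Cycle Decomposition (CYC)

**Data:** $(\lambda^0,w^0)$, $\gamma\in(0,1/4]$, $\delta\in(0,1)$, and a rounding tolerance $\eta\ge0$. Set $w=w^0$.

**Step 1** *(Input weights).* For $j=1,\dots,N$:

(i) Set $d_j=-\nabla_{w_j}E(\lambda^0,w)$.

(ii) Let $\alpha_j$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ such that
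$$E(\lambda^0,w_1,\dots,w_j+\alpha d_j,\dots,w_N)\le E(\lambda^0,w)-\gamma\alpha\|d_j\|^2 .$$

(iii) Replace $w_j$ by any vector within distance $\eta$ of $w_j+\alpha_jd_j$.

**Step 2** *(Output weights).* Compute the minimizer $\lambda$ of $E(\cdot,w)$ and return the network $\phi$.

---

Without rounding, CYC is an instance of the model DAM of [11], with Armijo's method as the inner solver. Step 2 alone is a regularized ELM. Unlike Algorithm DEC of [11], CYC keeps the output weights fixed until the cycle is over.

If the residuals are stored, each partial gradient and each trial stepsize costs $O(Pn)$ operations. With one trial per unit, Step 1 costs $O(NPn)$ operations, as does one evaluation of $\nabla E$.

Let $T\ge n+1$. A *learner of size $T$* is a Boolean circuit with at most $T$ nodes, inputs and outputs included. It receives independent examples and random bits, and it outputs in fixed-point notation the weights of a network

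$$f(x)=\sum_{i=1}^kb_i\,g(u_i^Tx),\qquad k\le T,\quad |b_i|\le T,\quad\|u_i\|\le T. \tag{5}$$

Every polynomial-time algorithm that outputs a logistic SLFN with polynomially bounded weights gives learners of polynomial size.

*Proposition 1:* There are absolute constants $c_0,T_0$ with the following property. Given a learner of size $T\ge T_0$, one can compute in time polynomial in $T$

- integers $N,P,\tau_\lambda\in[1,T^{c_0}]$ and numbers $\tau_w\in(1/2,1)$ and $\eta\ge T^{-c_0}$;
- a random starting point $(\lambda^0,w^0)$ whose entries have at most $c_0\log_2T$ binary digits in fixed-point notation.

For every distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, Algorithm CYC, run on $P$ independent examples that are independent of the starting point, returns a network $\phi$ with $\|\lambda\|_1\le T^{c_0}$ and

$$\mathbb E\,R(\phi)\le\mathbb E\,R(f)+1/T, \tag{6}$$

where $f$ is the output of the learner. The same holds if the line search is omitted and $\alpha_j=1$ for all $j$. ■

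The proof is given in Section V. With these parameters, each partial gradient is Lipschitz in $w_j$ with constant $T^{O(1)}$. For fixed $\delta$, each line search therefore needs $O(\log T)$ trials.

As in [2], the dependence of the starting point on the learner can be removed.

*Corollary 1:* Fix a universal Turing machine. For all large $T\ge n+1$, there is one choice of the parameters and of the random starting point, of size polynomial in $T$, such that (6) holds for every $\mathcal D$ and for every randomized program of length at most $\log_2T$ that always outputs a network (5) within $T$ steps.

*Proof:* Consider the learner that runs all programs of this length for $T$ steps, replaces invalid outputs by zero, and selects the best network on $T^{11}$ further examples. There are at most $2T$ networks, and their losses are $O(T^4)$. By Hoeffding's inequality, the selection adds $o(1/T)$ to the smallest expected risk. Apply Proposition 1 to this learner, with a size parameter between $2T$ and $T^{O(1)}$. ■

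## IV. Computation Model Based on the Residuals

In this section the training set is fixed. Let $P\ge\max\{n+1,32\}$ and $L\ge NP^{60}$ be powers of two, and set

$$\mu=P^{-12},\quad H=10LP^3,\quad Z=\mu LP^2,\quad\sigma=L^4,\quad\kappa=L^{-9},\quad\eta=L^{-4},\quad\tau_w=1-\kappa. \tag{7}$$

By (3), the first trial point for a unit with weights $(\lambda_j,w_j)$ is

$$w_j^+=\kappa w_j+\lambda_j\sum_xP_x\,r(x)\,g'(w_j^Tx)\,x. \tag{8}$$

### A. Elementary Units

For an integer vector $\ell$, the *cell* $C=C(\ell)$ is the set of sites with $\ell^Tx=0$. If $w_j$ is a large multiple of $\ell$, only the cell contributes appreciably to the sum in (8).

Suppose that the cell is a single site $\bar x$. If $\kappa w_j$ is negligible, the unit moves to a multiple of $\bar x$. Since $\bar x^Tx\ge1$, it then switches on or off at every input, and so transmits the sign of $r(\bar x)$ to all sites. If instead $\kappa w_j$ is still large, the unit changes its value only at $\bar x$.

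We describe these effects through an *ideal residual* $\rho$, a function on the sites that represents $r/\mu$. Its initial value $z_0(x)$ is the integer nearest to $Y_x/(\mu P_x)$. Table I defines four types of units and the way each one modifies $\rho$. In the table, $a$ is a real *amplitude* and $\chi$ is the sign of $\rho$ on the cell, with $\chi=0$ if the cell is empty.

**TABLE I. Elementary Units**

| Type | $w_j^0$ | $\lambda_j^0$ | Quantity added to $\rho(x)$ |
|---|---|---|---|
| soft $(\ell,a)$ | $\sigma\ell$ | $2\mu a$ | $a\operatorname{sgn}(\ell^Tx)-a\chi$ |
| hard $(\ell,a)$ | $(\sigma/\kappa)\ell$ | $2\mu a$ | $-a\chi\,\mathbf 1_C(x)$ |
| counter $(\ell)$ | $(\sigma/\kappa)\ell$ | $4P^{-8}$ | $-P_x\lVert x\rVert^2\,\mathbf 1_C(x)$ |
| free | $0$ | $4/Z$ | $0$ |

A *program* is a list of such units. Its network consists of these units in the given order, followed by a copy of each with the opposite output weight, followed by any number of units with zero output weight. The initial network output is thus zero.

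We require three conditions, all stated in terms of the ideal residual.

*Condition 1:* Every $\ell$ is a nonzero integer vector with $\|\ell\|\le L$, and its cell contains at most one site. All amplitudes and all values taken by $\rho$ lie in $[-10H,10H]$. ■

*Condition 2:* When a soft or hard unit with a nonempty cell is reached, we have $a\ge L/2$, and $|\rho|\ge1/2$ on the cell. ■

*Condition 3:* Each site $x$ lies in the cell of at most one counter. When that counter is reached, $\rho(x)=z_0(x)+P^{16}$. ■

The next result is proved in Appendix A.

*Proposition 2:* Under Conditions 1–3, the line search accepts $\alpha_j=1$ for every soft, hard, and counter unit of the program. Before and after the update of each unit of the program, every site satisfies

$$|r(x)/\mu-\rho(x)|\le\frac12-\frac1{4P}. \tag{9}$$

This holds wherever the free units are moved. ■

### B. Composite Operations

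The operation $\mathrm{ADD}(\ell,a)$ consists of the soft units $(2\ell+e_0,a/2)$ and $(2\ell-e_0,-a/2)$. Their cells are empty because $2\ell^Tx\pm1$ is odd. Together they add $a\mathbf 1_C$ to $\rho$.

Now let $\rho$ be integer valued, let $\theta\in\mathbb Z+1/2$, and let $a\ge L/2$ be an integer. The operation $\mathrm{PULL}(\ell,\theta,a)$ starts with $\mathrm{ADD}(\ell,-\theta)$ and ends with $\mathrm{ADD}(\ell,\theta)$. It has two versions, which differ in the units placed in between.

1) The *local* version uses the hard unit $(\ell,a)$.
2) The *global* version uses the soft units $(\ell,a)$, $(2\ell+e_0,-a/2)$, and $(2\ell-e_0,-a/2)$. The last two cancel the term $a\operatorname{sgn}(\ell^Tx)$ of the first.

If the cell is empty, PULL has no effect. If it is $\{\bar x\}$, PULL subtracts $a\operatorname{sgn}(\rho(\bar x)-\theta)$ from $\rho$, at $\bar x$ in the local version and at all sites in the global version. Condition 2 holds because $\rho(\bar x)-\theta$ is a half-integer.

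Finally, suppose that $|\rho|\le3H/2$ and $|\theta|\le H$, and that $a\le H$ is a positive multiple of $L$. Put $\Theta=3H+1/2$. We define two operations, each in a local and a global version.

- $\mathrm{DOWN}(\ell,\theta,a)$ is $\mathrm{PULL}(\ell,\theta,a/2)$ followed by $\mathrm{PULL}(\ell,-\Theta,a/2)$. It subtracts $a$ if the cell contains a site with $\rho>\theta$, and otherwise does nothing.
- $\mathrm{UP}(\ell,\theta,a)$ is $\mathrm{PULL}(\ell,\theta,a/2)$ followed by $\mathrm{PULL}(\ell,\Theta,a/2)$. It adds $a$ if the cell contains a site with $\rho<\theta$, and otherwise does nothing.

Indeed, $|\rho|\le2H$ when the second PULL begins, so the sign it observes is known. All amplitudes and intermediate values respect the bound $10H$ of Condition 1.

### C. Instructions and Registers

Let $v\in\{1,\dots,V\}^{n+1}$, with $M=(n+1)V\le P^5$, and suppose that $h(x)=v^Tx$ is one-to-one on the sites. For $s=1,\dots,M$, put $\ell_s=v-se_0$. Every site lies in exactly one cell $C(\ell_s)$, and no two sites share one.

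We represent a state as $\rho=z-HF$. Here $z(x)$ is an integer with $|z(x)|\le4LP^3$, called the *content* of the site, and $F\in\{0,1\}$ is a *flag* common to all sites. Initially $z=z_0$ and $F=0$. With $\theta_0=(1-H)/2$, we have $\rho>\theta_0$ everywhere if $F=0$ and $\rho<\theta_0$ everywhere if $F=1$. Besides ADD, we obtain the following instructions.

1) *Test.* For $\theta\ge\theta_0$, global $\mathrm{DOWN}(\ell,\theta,H)$ sets $F=1$ if the cell contains a site with $z>\theta$. Otherwise, or if $F=1$ already, nothing changes.
2) *Reset.* Global $\mathrm{UP}(\ell_s,\theta_0,H)$, applied for $s=1,\dots,M$, sets $F=0$. At most one of these operations has an effect.
3) *Conditional addition.* Local $\mathrm{UP}(\ell_s,\theta_0,a)$ adds $aF$ to the content of the cell.
4) *Threshold subtraction.* If $F=0$, local $\mathrm{DOWN}(\ell_s,\theta,a)$ subtracts $a$ from the content of the cell when this exceeds $\theta$.
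5) *Count.* If $F=0$ and the cell has its initial content, the sequence $\mathrm{ADD}(\ell_s,P^{16})$, counter $(\ell_s)$, $\mathrm{ADD}(\ell_s,-P^{16})$ subtracts $P_x\|x\|^2$ from the content.

The program cannot depend on which cells are occupied, so we store each bit in many cells. Given integers $Q>S$, *register* $i\in\{1,\dots,S\}$ consists of the cells $C(\ell_s)$ with $s\equiv i\pmod Q$. The remaining cells $C(\ell_s)$ are *data cells*.

Suppose that each register contains a site. A register holds the bit $b$ if $z=z_0+bL$ at all its sites, so it initially holds $0$. Since $0\le z_0\le P^{12}$, the threshold $\theta_1=(L+1)/2$ separates the two values. By applying an instruction to every cell of a register, we can do the following.

- *Clear* the bit: perform a threshold subtraction of $L$ at $\theta_1$.
- *Negate* the bit: perform a threshold subtraction of $2L$ at $\theta_1$, then add $L$.
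- *Load* the bit, that is, replace $F$ by $F\vee b$: perform a test at $\theta_1$.
- *Store* the flag in a cleared register: perform a conditional addition of $L$. A single reset follows.

Clearing one register, loading two others, and storing the flag computes an OR gate. Together with negation, this lets a program evaluate any sequence of Boolean circuits that fits in $S$ bits of workspace, using $O(M)$ units per gate.

In the same way, a program can store the outcome of any test in a register. It can also add a positive multiple of $L$ to a data cell, conditionally on the bit held in a register.

## V. Construction of the Starting Point

By (8), the first trial point of a free unit is $Z^{-1}\sum_xP_xr(x)x$. A program can therefore aim free units at any suitably bounded linear combination of the inputs in data cells, by writing large residuals at those sites. The line search, however, may reject the step. The next result, proved in Appendix B, supplies a combination that is accepted and that reproduces a given unit up to scale.

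Given vectors $\bar x^1,\dots,\bar x^m$, equip $\mathbb R^m$ with the inner product $\langle c,c'\rangle=m^{-1}\sum_lc_lc'_l$ and its norm $\|\cdot\|_m$. Define $X$ by $(Xu)_l=u^T\bar x^l$. Its adjoint is $X^*c=m^{-1}\sum_lc_l\bar x^l$. The function $\psi$ acts on vectors componentwise.

*Proposition 3:* Let $B\ge10$, and let $u,\bar x^1,\dots,\bar x^m$ have norm at most $B$. There are $c\in\mathbb R^m$ with $\|c\|_m\le B^{11}$ and $\beta\in[0,B^{13}]$ such that $\bar w=X^*c$ satisfies

$$\|\beta\psi(X\bar w)-\psi(Xu)\|_m\le3/B \tag{10}$$

and, if $\beta>0$,

$$\langle c,\psi(X\bar w)\rangle\ge\tfrac34\|\bar w\|^2+B^{-31}. \tag{11}$$

For rational data, $c$ can be computed in time polynomial in the input length and in the number of digits required. ■

We now fix the parameters, in this order.

1) Set $B=T^6$, $A=T^{81}$, and $m=T^{342}$.
2) Let $S=T^{O(1)}$ bound the workspace of Algorithm 2 below when addresses, counts, and the integers read from or written to the cells have at most $T$ bits.
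3) Let $Q$ be a prime in $[mST^2,2mST^2]$. Set $K=SQT^4$, $V'=K^2T^2$, and $M'=(n+1)V'$.
4) Let $1/\varepsilon$ be the least power of two not smaller than $T^2(A^2+M')$. Set $P=\varepsilon^{-10}$ and $V=QP^3$.

All these quantities are polynomial in $T$. The integers in item 2 will have $O(\log P)$ bits, which is less than $T$ for large $T$. Thus $S$ can indeed be fixed before $P$.

Draw independently and uniformly a vector $v\in\{1,\dots,V\}^{n+1}$, a vector $v'\in\{1,\dots,V'\}^{n+1}$, a sequence of distinct positions $t_1,\dots,t_m\in\{1,\dots,P\}$, and the random bits of the learner. They enter the starting point as constants.

Order the training examples as follows. Those in data cells come first, by increasing $h$, with label 1 before label 0 at each site. Those in registers come last. Remaining ties are broken by index. Let $(\bar x^l,\bar y^l)$ be the example in position $t_l$.

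---

**Algorithm 2** Program Encoded in the Starting Point

**Step A** *(Reading).* For each data cell $C(\ell_s)$, in increasing order of $s$:

(i) Test $\ell_s$ at $\theta_0$, to learn whether the cell contains a site $x$.

(ii) For $i=1,\dots,n$, test $2\ell_s+e_i-e_0$ at $\theta_0$. The cell of this vector consists of the sites with $h(x)=s$ and $x_i=1$, so these tests determine $x$.

(iii) Read the content by testing all half-integers between $-P^2-1$ and $P^{12}+1$ and counting the positive outcomes. Execute Count, and read the content again. The difference is $P_x\|x\|^2$, which gives $P_x$. Then $Y_x$ is the integer nearest to $\mu z_0(x)P_x$.

(iv) Update the number of examples seen so far. For each position $t_l$ that falls in this cell, store $\bar x^l$, $\bar y^l$, $s$, and $P_x$.

**Step B** *(Learning).* Run the learner on as many of $(\bar x^1,\bar y^1),(\bar x^2,\bar y^2),\dots$ as it needs, obtaining a network (5). Let $c^i,\beta_i,\bar w_i$ be given by Proposition 3 for $u=u_i$. For a site $x$, put
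$$\bar c_i(x)=\frac1m\sum_{l:\,\bar x^l=x}c^i_l .$$

**Step C** *(Placing units).* For $i=1,\dots,k$:

(i) For each data cell, compute an integer $q$. If the cell contains a stored input $x$, require $|q-P^2\bar c_i(x)/P_x|\le1$. Otherwise set $q=0$. Add $Lq$ to the content.

(ii) Execute $D$ free units.

(iii) Repeat (i) with $-q$ in place of $q$.

---

In Step C we have $|q|\le P^3$. To add $Lq$, the program makes one conditional addition for each binary digit of $q+P^3$ and then adds $-LP^3$. All contents remain within $4LP^3$ in absolute value.

The list of instructions does not depend on the data. The number of soft, hard, and counter units is polynomial in $P$ and does not depend on $D$ or $L$. Padding with soft units $(e_0,0)$ makes this number nonrandom, and we take $D$ equal to it.

We also append *step units*. Let $h'(x)=v'^Tx$. For each $s=1,\dots,M'$, we include $D$ units with zero output weight and input weights $(\sigma/\kappa)\ell'_s$, where $\ell_s'^Tx=2(h'(x)-s)+1$.

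For such a unit, only the regularization term varies with $w_j$. The unit stepsize is therefore accepted, and the weights move to within $\eta$ of $\sigma\ell'_s$. Whatever the program does, the unit then equals $\mathbf 1[h'(x)\ge s]$ up to $e^{-\sigma/2}$ on $\mathcal X$. For $s=1$, this indicator is the constant 1.

The total width is $N=D(2+2k+M')$. We let $L$ be the least power of two not smaller than $NP^{60}$, adopt (7), and set $\tau_\lambda=\varepsilon PD$.

*Proof of Proposition 1:* The size and precision bounds follow from the construction. We prove (6) in three parts. The argument applies without change when $\alpha_j=1$ for all $j$.

*1) The least-squares step.* Step 2 of CYC minimizes $R_P(\phi)+\varepsilon D\|\lambda\|^2$. Comparison with $\lambda=0$ gives

$$R_P(\phi)\le1,\qquad\|\lambda\|_1^2\le N\|\lambda\|^2\le\frac N{\varepsilon D}\le\varepsilon^{-2}. \tag{12}$$

Hence $\phi\in\mathcal F_{1/\varepsilon}$ in all cases. Since $P=\varepsilon^{-10}$, (4) yields

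$$\mathbb ER(\phi)\le\mathbb ER_P(\phi)+O(T^{-2}). \tag{13}$$

Let $f^\circ=\sum_ib_i^\circ f_i$, where the $f_i$ take values in $[0,1]$, $\|b^\circ\|^2\le A^2+M'$, and $\|b^\circ\|_1\le A+M'$. Suppose that, after Step 1, each $f_i$ is approximated uniformly within $O(T/P)$ by every unit of its own group of $D$ units. Give these units the output weight $b_i^\circ/D$, and give all other units weight zero. The penalty is then at most $T^{-2}$, and the empirical risk differs from $R_P(f^\circ)$ by $O((A+M')^2T/P)$. By optimality of $\lambda$,

$$R_P(\phi)\le R_P(f^\circ)+O(T^{-2}). \tag{14}$$

Call an input *light* if its probability is at most $1/K$. Let $\pi$ be the total probability of the light inputs.

*2) The case $\pi\le T^{-2}$.* There may now be too few sites to run the program, but the step units suffice.

At most $K$ inputs are not light. Two distinct inputs have the same value of $h'$ with probability at most $1/V'$. Thus $h'$ is one-to-one on the inputs that are not light, except with probability $T^{-2}$.

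On that event, let $f^\circ$ be a function of $h'(x)$ with values in $[0,1]$ that equals $\mathbb E[y\mid x]$ on those inputs. Otherwise set $f^\circ=0$. Then $\mathbb ER(f^\circ)$ exceeds the minimum risk over all functions by at most $2T^{-2}$.

The function $f^\circ$ is independent of the training set. It is a combination of the $M'$ indicators $\mathbf 1[h'\ge s]$ with coefficients in $[-1,1]$. Now (13) and (14) give $\mathbb ER(\phi)\le\mathbb ER(f)+O(T^{-2})$.

*3) The case $\pi>T^{-2}$.* Conditionally on $v$ and the training set, the original indices of the selected examples are uniformly distributed among sequences of distinct indices. Hence the $(\bar x^l,\bar y^l)$ are independent examples from $\mathcal D$, and they are independent of $v$. We define $f,c^i,\beta_i,\bar w_i$ from these examples as in Step B, whether or not the program runs correctly.

Let $\mathcal G$ be the event that $h$ is one-to-one on the sites, that no $\bar x^l$ lies in a register, and that every register contains a site. The first requirement fails with probability at most $P^2/V\le1/P$.

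Two distinct inputs are linearly independent modulo $Q$, since both have $x_0=1$. The residues of $h(x)$ are therefore uniform and pairwise independent. In particular, the second requirement fails with probability at most $mS/Q\le T^{-2}$.

For the third, the total probability of the light inputs assigned to a given register has mean $\pi/Q$ and variance at most $\pi/(KQ)$. By Chebyshev's inequality, it is below $\pi/(2Q)$ with probability at most $4Q/(\pi K)$. The probability that some register is empty is thus at most

$$\frac{4SQT^2}K+S\exp\Big(-\frac P{2QT^2}\Big)=O(T^{-2}).$$

It follows that $\Pr(\mathcal G^c)=O(T^{-2})$.

On $\mathcal G$, Conditions 1–3 hold and the ideal residual follows Algorithm 2. Consider a free unit of the $i$th group, with $\beta_i>0$. When it is reached, (9) gives

$$|r(x)/Z-\bar c_i(x)/P_x|\le2/P^2$$

at every site. Indeed, $Z/\mu=LP^2$, and the rounding of $q$, the earlier contents, and the register bits affect $r(x)/\mu$ by at most $2L$ in total. Put $\hat c(x)=P_xr(x)/Z$. The search direction is $d=\sum_x\hat c(x)x$, and

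$$\sum_x|\hat c(x)-\bar c_i(x)|\le2/P,\qquad\|d-\bar w_i\|\le2\sqrt T/P. \tag{15}$$

Moving the unit from $0$ to $d$ increases the network output by $\psi(d^Tx)/Z$. The resulting decrease $\Delta$ of $E$ satisfies

$$\Delta\ge\sum_x\hat c(x)\psi(d^Tx)-\frac{2P}{Z^2}-\frac12\|d\|^2.$$

We have $\sum_x|\bar c_i(x)|\le B^{11}$, $\|\bar w_i\|\le B^{12}$, and $Z\ge P$. By (11) and (15),

$$\Delta-\tfrac14\|d\|^2\ge B^{-31}-O(B^{13}/P)>0.$$

The unit stepsize is accepted. Every unit of the group therefore ends within $O(T/P)$ of the function $g(\bar w_i^Tx)$.

Now set

$$f^\circ(x)=\sum_{i=1}^kb_i\Big(\frac12+\frac{\beta_i}4\psi(\bar w_i^Tx)\Big)=\sum_{i=1}^k\frac{b_i(1-\beta_i)}2+\sum_{i=1}^kb_i\beta_i\,g(\bar w_i^Tx).$$

Its coefficients have $\ell_1$ norm at most $2T^2B^{13}\le A$, and the step units with $s=1$ supply the constant. Thus (14) holds on $\mathcal G$. Using (12) outside $\mathcal G$, together with (4) and (13), we obtain

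$$\mathbb ER(\phi)\le\mathbb ER(f^\circ)+O(T^{-2}). \tag{16}$$

By (10), the root mean square of $f^\circ-f$ on the selected inputs is at most $T^2/B=T^{-4}$. Applying (4) to $\mathcal F_{2A}$ with all labels equal to zero, we get $\mathbb E(f^\circ(x)-f(x))^2=O(T^{-8})$ for a fresh input $x$. Since $|f(x)-y|\le T^2+1$, the Cauchy–Schwarz inequality gives

$$\mathbb ER(f^\circ)\le\mathbb ER(f)+O(T^{-2}).$$

Together with (16), this bounds the excess risk by $O(T^{-2})$, as in part 2. Inequality (6) follows for large $T$. ■

## VI. Comparisons With ELM and Gradient Methods

### A. Test Problem

For $\xi\in\{0,1\}^n$, write $\xi\cdot x=\sum_{i=1}^n\xi_ix_i$. Under the distribution $\mathcal D_\xi$, the input is uniform on $\mathcal X$ and the label is the parity $y=\xi\cdot x\bmod2$. The constant $1/2$ has risk $1/4$.

Gaussian elimination recovers $\xi$ from $2n$ examples, except with probability $2^{-n}$. The network

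$$\sum_{l=1}^n(-1)^{l-1}g\big(n(2\,\xi\cdot x-2l+1)\big)$$

equals the parity up to $ne^{-n}$. Proposition 1 therefore has the following consequence.

*Corollary 2:* For large $n$, there are polynomially bounded parameters and a random starting point, not depending on $\xi$, for which CYC has expected risk at most $1/n$ under every $\mathcal D_\xi$. This also holds with all stepsizes equal to one. ■

For a function $f$ on $\mathcal X$, let $\hat f(\xi)=\mathbb E[f(x)(-1)^{\xi\cdot x}]$. For $\xi\ne0$, Parseval's identity gives

$$R(\phi)\ge\big(\tfrac12+\hat\phi(\xi)\big)^2. \tag{17}$$

### B. ELM and One Simultaneous Step

Suppose that all partial gradients are evaluated at the starting point, so that

$$w_j=w_j^0-\alpha_j\nabla_{w_j}E(\lambda^0,w^0),\qquad j=1,\dots,N. \tag{18}$$

The choice $\alpha_j=0$ gives an ELM.

*Proposition 4:* There is an absolute constant $c_1>0$ such that the following holds with $U=2^{c_1n}$. Let $\xi$ be uniform, and let the starting point be independent of $\xi$ and of the examples. Assume that $N$, $P$, $\tau_w$, $|\lambda_j^0|$, and $\|w_j^0\|$ are at most $U$. Let $w$ be given by (18). The stepsizes $\alpha_j\in[0,U]$ and the final output weights $\lambda_j\in[-U,U]$ may depend arbitrarily on the data. Then

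$$\mathbb ER(\phi)\ge\tfrac14-O(1/U).$$

*Proof:* We use Raz's theorem [13, Ths. 1 and 2]. There is $c_2>0$ such that any branching program that reads at most $2^{c_2n}$ examples from $\mathcal D_\xi$ in one pass, with at most $n^2/25$ bits of memory, outputs $\xi$ with probability $O(2^{-c_2n})$.

Fix the starting point, and take $n$ so large that $n+1\le U$. Apart from a fixed vector, $\nabla_{w_j}E(\lambda^0,w^0)$ is a sum of $P$ terms. Each term is a fixed function of one example and has entries bounded by $U^3$.

Round these entries to multiples of $U^{-7}$. Their sum can then be computed in one pass with $(n+1)(11c_1n+O(1))$ bits, which is at most $n^2/25$ if $c_1$ is small. Round also $\alpha_j$ down to a multiple of $U^{-10}$. The two roundings change $g(w_j^Tx)$ by at most $U^{-4}$.

If unit $j$ has a Fourier coefficient larger than $U^{-3}$ in absolute value at $\xi$, the rounded unit has one larger than $U^{-3}/2$ there. By Parseval's identity, the rounded unit has at most $4U^6$ such frequencies.

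For each $j$, each rounded stepsize, and each $i\le4U^6$, consider the branching program that computes the rounded unit and outputs the $i$th of these frequencies. There are $O(U^{18})$ programs. If $19c_1\le c_2$, the probability that any of them outputs $\xi$ is $O(1/U)$.

Outside that event, $|\hat\phi(\xi)|\le NU\cdot U^{-3}\le1/U$. Since $\Pr(\xi=0)=2^{-n}$, the assertion follows from (17). ■

With unit stepsizes, Step 1 of CYC and the update (18) differ only in whether the residuals are refreshed between units. Corollary 2 and Proposition 4 show that this difference separates polynomial from exponential resources.

### C. Several Simultaneous Steps

Consider now $t$ iterations of the form

$$(\lambda^i,w^i)=(\lambda^0,w^0)+\sum_{l<i}\alpha_{il}\nabla E(\lambda^l,w^l),\qquad i=1,\dots,t, \tag{19}$$

followed by any choice of the output weights. The coefficients may depend on the data. This form includes the gradient method, conjugate gradient methods, and limited-memory BFGS with a scalar initial matrix.

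Recall that nonuniform $\mathrm{TC}^0$ consists of the problems solved by threshold circuits of polynomial size and constant depth. Solving nonsingular linear systems over $\mathbb F_2$ is hard for the class $\oplus\mathrm L$ [5], which is believed not to be contained in nonuniform $\mathrm{TC}^0$.

*Proposition 5:* Let $t$ be fixed, and let the starting point be independent of $\xi$ and of the examples. Assume that $N$, $P$, the regularization parameters, the starting weights, the coefficients $\alpha_{il}$, and the final output weights are bounded by a polynomial in $n$. If the expected risk is at most $1/8$ under every $\mathcal D_\xi$ for all large $n$, then nonsingular linear systems over $\mathbb F_2$ can be solved in nonuniform $\mathrm{TC}^0$.

*Proof:* Sums of polynomially many integers, and arbitrary functions of $O(\log n)$ bits, are computable in this class [6].

Let $W\xi=b$ be a nonsingular system with $b\neq0$. For uniform $\zeta\in\mathbb F_2^n$, the input bits $W^T\zeta$ and the label $\zeta^Tb$ form an example from $\mathcal D_\xi$. A randomized circuit can thus generate a training set.

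By Markov's inequality, $R(\phi)\le3/16$ with probability at least $1/3$. Then (17) gives $|\hat\phi(\xi)|\ge1/15$, so some hidden unit $f$ satisfies $|\hat f(\xi)|\ge n^{-O(1)}$.

Since $t$ is fixed, the iterates stay in a region where the gradient and the Hessian of $E$ are polynomially bounded. For given coefficients, (19) can therefore be simulated to any inverse polynomial accuracy with $O(\log n)$-bit numbers, in constant depth. Perform this simulation in parallel for all coefficient arrays on a sufficiently fine grid of polynomial size. One of the resulting units $f$ still satisfies $|\hat f(\xi)|\ge n^{-O(1)}$.

For each resulting unit, use polynomially many fresh examples to estimate

$$\mathbb E[f(x)(-1)^y]=\hat f(\xi),\qquad\mathbb E[f(x\oplus e_i)(-1)^y]=(-1)^{\xi_i}\hat f(\xi),\quad i=1,\dots,n,$$

where $x\oplus e_i$ is $x$ with bit $i$ reversed. Comparing signs gives a candidate for $\xi$, which is checked against the system. The solution is found with probability at least $1/4$.

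After $O(n^2)$ parallel repetitions, some fixed choice of the random bits and starting points succeeds on every system. ■

## VII. Conclusion

We have shown that, on binary data and from a designed starting point, one cycle of unit-by-unit descent steps followed by ridge regression matches every efficient learner of logistic SLFNs with polynomially bounded weights, under every distribution. The sequential evaluation of the partial gradients is essential, since a simultaneous step fails on parities from every data-independent starting point unless its resources are exponential.

Several questions remain open. Our construction specifies the initial output weights, ties $\tau_w$ to the initial stepsize, and stops after one cycle. We do not know whether the result survives an initial least-squares step, as in Algorithm DEC of [11], or whether a suitable order of updates can replace the designed starting point when the weights are independent and Gaussian. It would also be of interest to remove the complexity assumption for two simultaneous steps.

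## Appendix A

*Proof of Proposition 2:* Initially $r(x)/\mu=P^{12}Y_x/P_x$. Its distance from a half-integer $i+1/2$ is

$$\frac{|2P^{12}Y_x-(2i+1)P_x|}{2P_x}.$$

The numerator is a nonzero integer, because the power of two $2P$ divides the first term and not the second. Hence initially

$$|r(x)/\mu-z_0(x)|\le\frac12-\frac1{2P}. \tag{20}$$

We claim that, as long as (9) holds, each unit increases the discrepancy $|r/\mu-\rho|$ by at most $1/(8PN)$ at every site, apart from an additional $3P^{-2}$ at the site in the cell of a counter. By Condition 3, the additional term occurs at most once per site, and $3P^{-2}\le1/(8P)$. The claim and (20) therefore give (9) by induction.

A free unit changes $r$ by at most $2/Z$, wherever it moves. Since $2/(\mu Z)=2P^{22}/L\le1/(8PN)$, the claim holds for free units.

Consider any other unit, and denote its weights by $(\lambda,w)$. Condition 1, (7), and (9) imply $|\lambda|\le L$ and $|r|\le L$. Let $b=0$ if the cell is empty, and let

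$$b=\tfrac14\lambda P_{\bar x}\,r(\bar x)\,\bar x$$

if the cell is $\{\bar x\}$. Since $P(n+1)\le L$, both $\|b\|$ and $|b^Tx|$ are at most $L^3$. At sites outside the cell, $|w^Tx|\ge\sigma$ and $g'(w^Tx)\le e^{-\sigma}$. Thus (8) gives

$$\|w^+-\kappa w-b\|\le L^3e^{-\sigma}\le\eta. \tag{21}$$

*Acceptance of the step.* We have $\|w\|\ge L^4$, so $\|w^+\|\le\|w\|/10$. The residuals at the trial point are at most $2L$ in absolute value. The first term of $E$ therefore increases by at most $2PL^2\le L^3$, while the regularization term decreases by at least $0.49\|w\|^2$. Hence $E$ decreases by at least

$$0.4\|w\|^2\ge\tfrac14\|w^+-w\|^2,$$

and $\alpha=1$ is accepted. The stored vector is within $2\eta$ of $\kappa w+b$.

*Soft and hard units.* Before the update, the value of the unit is $(1+\operatorname{sgn}\ell^Tx)/2$, up to $e^{-\sigma}$. If the cell is $\{\bar x\}$, Condition 2 and (9) show that $r(\bar x)$ has sign $\chi$, that $|r(\bar x)|\ge\mu/(4P)$, and that $\lambda\ge\mu L$. Since $\bar x^Tx\ge1$,

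$$\chi\,b^Tx\ge\frac{\mu^2L}{16P}\ge\sqrt L\qquad\text{for all }x\in\mathcal X. \tag{22}$$

For a soft unit, $\|\kappa w\|\le\eta$. Its new value is close to $(1+\chi)/2$ at every site, whether or not the cell is empty.

For a hard unit, $\kappa w=\sigma\ell$. Outside the cell, the argument of $g$ keeps its sign and has absolute value at least $\sigma/2$. On the cell, the new value is close to $(1+\chi)/2$ by (22).

In both cases, the errors in the old and new values sum to at most

$$e^{-\sigma}+e^{-\sqrt L}+\eta\sqrt{n+1}\le L^{-3}.$$

Multiplying the change of value by $-\lambda/\mu=-2a$ gives the entries of Table I, with an error of at most $L^{-2}/\mu\le1/(8PN)$.

*Counters.* Outside the cell, the argument for hard units applies. On the cell, put $I=P_{\bar x}\|\bar x\|^2\le P^2$. By Condition 3 and (9), $r(\bar x)=P^4+\vartheta$ with $|\vartheta|\le2$. Hence

$$t=b^T\bar x=P^{-8}I(P^4+\vartheta)\in[0,2P^{-2}].$$

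Up to the error already bounded for hard units, $r(\bar x)/\mu$ decreases by $\lambda\psi(t)/(4\mu)=P^4\psi(t)$. By (1),

$$|P^4\psi(t)-I|\le P^4t^3/12+I|\vartheta|P^{-4}\le3P^{-2}.$$

This proves the claim. ■

## Appendix B

*Proof of Proposition 3:* Put $\nu=B^{-14}$ and $G=(XX^*+\nu I)^{-1}$. The singular value decomposition gives the operator bounds

$$\|GX\|=\|X^*G\|\le B^7,\qquad\|X^*GX\|\le1,\qquad0\preceq\nu G\preceq I,$$

and $XX^*G=I-\nu G$. Define

$$\zeta=\psi(Xu),\qquad e=\nu G\zeta.$$

Then $\|e\|_m\le\|\zeta\|_m\le2$ and $\langle e,\zeta\rangle\ge\|e\|_m^2$. The vector $e$ is the residual of a ridge regression of $\zeta$ on the inputs. We distinguish two overlapping cases.

*Case 1: $\|e\|_m\ge1/B$.* Adding a large multiple of $e$ to $c$ increases the left side of (11) and hardly changes $X\bar w$. Take

$$c=GXu+3B^{10}e,\qquad\beta=1.$$

Since $\|GXu\|_m\le B^8$, we have

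$$\|c\|_m\le7B^{10},\qquad\langle c,\zeta\rangle\ge3B^8-2B^8=B^8.$$

Moreover,

$$\bar w=X^*GXu+3B^{-4}X^*G\zeta,\qquad X\bar w-Xu=-\nu GXu+3B^{-4}(I-\nu G)\zeta.$$

It follows that $\|\bar w\|\le7B^3$ and $\|X\bar w-Xu\|_m\le7B^{-4}$. As $\psi$ is 1-Lipschitz, (10) holds, and

$$\langle c,\psi(X\bar w)\rangle-\tfrac34\|\bar w\|^2\ge B^8-49B^6-37B^6\ge1.$$

*Case 2: $\|e\|_m\le2/B$.* The given unit is now nearly linear on the data, so we replace it by a unit with small weights. Take $c=B^{-13}G\zeta$. Then

$$\|c\|_m\le2B,\qquad\|\bar w\|\le2B^{-6},\qquad X\bar w=B^{-13}(\zeta-e).$$

If $\|\zeta\|_m\le3/B$, the choice $\beta=0$ satisfies (10). Otherwise take $\beta=B^{13}$, and note that $\|\bar w\|\ge\|X\bar w\|_m/B\ge B^{-15}$. By (1),

$$\|\psi(X\bar w)-X\bar w\|_m\le B^3\|\bar w\|^3/12\le B^{-15}.$$

The left side of (10) is thus at most $2/B+B^{-2}\le3/B$. Since $\langle c,X\bar w\rangle=\|\bar w\|^2$, we also obtain

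$$\langle c,\psi(X\bar w)\rangle\ge\|\bar w\|^2-\frac{B^4\|\bar w\|^3}6\ge\frac78\|\bar w\|^2\ge\frac34\|\bar w\|^2+B^{-31}.$$

A valid case can be selected by computing $\|e\|_m$ within $1/(2B)$ and comparing the result with $3/(2B)$. In either case, computing $c$ requires only rational linear algebra and approximate evaluations of $\psi$, which take polynomial time. ■
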